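\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gd}{\Gamma_{\mathrm{d}}}
\newcommand{\Dad}{D_{\mathrm{ad}}}
\newcommand{\Next}{n_{\mathrm{ext}}}
\newcommand{\Obar}{\overline{\Omega}}
\DeclareMathOperator{\id}{id}

\title{An elementary perspective on admissible transformations\\ in shape optimal design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article we revisit the result of Haubner, Siebenborn and Ulbrich that,
in the method of mappings, small controls deform a Lipschitz reference domain
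by a $\Cc^1$-diffeomorphism of a surrounding open set. We give a short proof
that starts from the definition of a Lipschitz domain and quotes no extension
theorem. The displacement is composed with smooth maps that push a neighborhood
of the boundary into the domain and act as small translations on the domain
itself. A geometric series removes the resulting error, and the contraction
principle yields the diffeomorphism. Neither a Whitney decomposition nor a
regularized distance is needed. For normal displacements we also recover the
one-to-one correspondence of controls and shapes.
\end{abstract}

\section{Introduction}

Shape optimization problems arise in applications ranging from drag reduction
\cite{HSU} to fluid-structure interaction \cite{HU}. In the method of mappings
\cite{MS} the unknown shape is written as $(\id+w)(\Omega)$ with a fixed
reference domain $\Omega\subset\R^d$, and the displacement $w=S(c)$ is generated
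by a control $c$. Such a model is meaningful only if the admissible
transformations do not fold the domain or destroy the regularity of its boundary.

In \cite{HSU} this is achieved by a bound on the control. The main theoretical
result of that paper, \cite[Lem.~2.2]{HSU}, says that $\id+S(c)$ is then the
restriction of a $\Cc^1$-diffeomorphism of a neighborhood of $\Obar$ onto
itself. It is applied to normal displacements in \cite[Lem.~2.6]{HSU}. The proof
extends $w$ by a theorem quoted from \cite[Thm.~2.74]{BB}, cuts the extension
off, and treats injectivity, local invertibility and surjectivity one after the
other. The last part can be shortened by the classical observation that the
identity plus a contraction of $\R^d$ is bijective, see e.g.\ \cite{MS,Allaire}.
This gives the simplest proof previously known to us, but it leaves all the work
to the extension theorem. That work cannot be bypassed: applied to small
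multiples of a given $w\in\Cc^1(\Obar)^d$, the result itself implies that $w$
has a $\Cc^1$ extension across the boundary.

Several constructions of such extensions are available. Whitney \cite{Wh1} glues
Taylor polynomials by a partition of unity on infinitely many cubes that shrink
towards the boundary, and verifies the required remainder estimates along short
paths in the domain \cite{Wh2}. A more recent variant based on Whitney-type
partitions is given in \cite{BDS}. Stein \cite[Ch.~VI]{Stein} averages values
along a transversal direction, using a regularized distance function that is
built from the same cubes. In \cite{AFK,JS} the extension is obtained, even in
Banach spaces, as a series of approximate extensions, each assembled from local
Taylor polynomials and smooth approximations of Lipschitz functions. The
approach of \cite{FLW} relies on duality and Smirnov's decomposition of vector
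charges.

Our starting point is that an \emph{approximate} extension from a Lipschitz
domain requires nothing but the chain rule. Locally there are smooth maps $P_t$
with values in $\Omega$ and uniformly bounded derivatives that coincide on
$\Omega$ with a translation of length $2t$. They are given by one formula
containing one ordinary mollification. Since $w\circ P_t$ evaluates $w$ at
interior points only, it is automatically $\Cc^1$ across the boundary. Hence
there are no Taylor remainders to estimate, no paths to construct and no
derivatives to match on the boundary. The other ingredients are borrowed. Inward
translations are the standard tool for density theorems \cite[Ch.~III]{Adams},
and moving exterior points into the domain along a transversal direction also
underlies Stein's operator. The geometric series is the one from the proofs of
Tietze's theorem and the open mapping theorem, and was used for $\Cc^1$
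extensions in \cite{AFK,JS}. We claim only the simplification that results from
combining these ideas through the maps $P_t$.

Section~\ref{sec:general} contains the complete proof of the main result.
Section~\ref{sec:normal} applies it to normal displacements.

\section{Admissible Transformations on Function Space}\label{sec:general}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain with boundary
$\Gamma$. That is, for each $p\in\Gamma$ there are $r>0$, orthonormal coordinates
$x=(x',x_d)$ and a Lipschitz function $\varphi:\R^{d-1}\to\R$ with
\begin{equation}\label{eq:chart}
\Omega\cap B_r(p)=\{x\in B_r(p): u(x)<0\},\qquad u(x):=\varphi(x')-x_d .
\end{equation}
We write $|\cdot|$ for the Euclidean norm and its operator norm, and
\[
\|f\|_G:=\sup_G|f|+\sup_G|Df|
\]
for a $\Cc^1$ map $f$ on an open set $G$. The space $\Cc^1(\Obar)$, normed by
$\|\cdot\|_\Omega$, consists of all $f\in\Cc^1(\Omega)$ such that $f$ and $Df$
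extend continuously to $\Obar$. No extendability beyond $\Obar$ is assumed.

Given normed spaces $X\hookrightarrow\tilde X$, a map
$S:\tilde X\to\Cc^1(\Obar)^d$, $\eta_1\in(0,1)$ and $\eta_2>0$, the admissible
controls of \cite{HSU} are
\begin{equation}\label{eq:Dad}
\Dad:=\{c\in X:\ \det D(\id+S(c))>\eta_1 \text{ in }\Omega,\ \
\|c\|_{\tilde X}\le\eta_2\}.
\end{equation}
The two properties of interest are the following.
\begin{itemize}
\item[\textbf{A1}] Each $\id+S(c)$, $c\in\Dad$, is the restriction to $\Omega$ of
a $\Cc^1$-diffeomorphism $F:U\to U$ of an open set $U\supset\Obar$.
\item[\textbf{A2}] Two controls in $\Dad$ produce the same set
$(\id+S(c))(\Omega)$ exactly when they are equal.
\end{itemize}

\subsection{On the extension of displacements}

\begin{lemma}\label{lem:ext}
Let $U\supset\Obar$ be open. There is $C>0$ such that every
$w\in\Cc^1(\Obar)^d$ has an extension $v\in\Cc^1(\R^d)^d$ with $v=0$ outside $U$
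and $\|v\|_{\R^d}\le 2C\|w\|_\Omega$.
\end{lemma}

\begin{proof}
\emph{Pushing into the domain.} We claim that for every $p\in\Obar$ there are an
open ball $V\subset U$ around $p$, a vector $e$, a constant $L$ and, for all
small $t>0$, smooth maps
\begin{equation}\label{eq:P}
P_t:V\to\Omega\quad\text{with}\quad |DP_t|\le L \text{ on } V,
\qquad P_t(x)=x+2te \text{ for } x\in V\cap\Omega .
\end{equation}
If $p\in\Omega$, take $V\subset\Omega$, $e=0$ and $P_t=\id$. If $p\in\Gamma$, let
$e$ be the last coordinate vector in \eqref{eq:chart} and $M$ a Lipschitz
constant of $u$. With a mollifier $\rho_t\ge0$ of integral one supported in
$B_{t/(2M)}(0)$, set
\[
h_t:=\rho_t*\bigl(t+\max(u,t)\bigr),\qquad P_t(x):=x+h_t(x)e .
\]
The functions $u$ and $\max(u,t)$ are $M$-Lipschitz, so they change by at most
$t/2$ over the radius of mollification. Therefore
\[
|\nabla h_t|\le M,\qquad h_t=2t \text{ on }\{u\le0\},\qquad
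\max(u,0)<h_t\le|u|+3t .
\]
The last property and $u(p)=0$ give $u(P_t(x))=u(x)-h_t(x)<0$ and
$|P_t(x)-p|\le(1+M)|x-p|+3t$. By \eqref{eq:chart}, $P_t(V)\subset\Omega$ if $V$
has radius at most $r/(2+2M)$ and $t<r/6$. This proves \eqref{eq:P} with
$L=1+M$.

\emph{Approximate extension.} Cover $\Obar$ by finitely many such balls $V_j$,
with vectors $e_j$ and maps $P_{j,t}$, and choose $\chi_j\in\Cc_c^\infty(V_j)$
with $\sum_j\chi_j=1$ on $\Obar$. For small $t$ define
\[
T_tw:=\sum_j\chi_j\,(w\circ P_{j,t})\in\Cc^1(\R^d)^d,
\]
where the $j$-th term is zero outside $V_j$. Then $T_tw=0$ outside $U$, and the
product and chain rules give $\|T_tw\|_{\R^d}\le C\|w\|_\Omega$ with $C$
independent of $t$ and $w$. On $\Omega$ we have
\[
T_tw-w=\sum_j\chi_j\,\bigl(w(\cdot+2te_j)-w\bigr).
\]
As $w$ and $Dw$ are uniformly continuous on $\Omega$, it follows that
$\|T_tw-w\|_\Omega\to0$ for $t\to0$.

\emph{Removing the error.} Let $w_0:=w$ and
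$w_{k+1}:=w_k-(T_{t_k}w_k)|_\Omega\in\Cc^1(\Obar)^d$, where $t_k$ is so small
that $\|w_{k+1}\|_\Omega\le\frac12\|w_k\|_\Omega$. Then
$\sum_{k\ge0}\|T_{t_k}w_k\|_{\R^d}\le2C\|w\|_\Omega$. Hence
$v:=\sum_{k\ge0}T_{t_k}w_k$ is $\Cc^1$, satisfies the asserted bound and vanishes
outside $U$. On $\Omega$ the partial sums equal $w-w_{k+1}$, so $v=w$ there.
\end{proof}

\subsection{On the bound for the controls}

The next statement contains \cite[Lem.~2.2]{HSU}. The further hypotheses made
there, namely $d\le3$, completeness, $\tilde X\hookrightarrow L^2(\Gamma)$ and
continuity of $S$ from $X$ into a space $Y\hookrightarrow\Cc^1(\Obar)^d$, are not
needed. The normalization $S(0)=0$ is implicit there, see
Remark~\ref{rem:zero}.

\begin{theorem}\label{thm:main}
Let $S:\tilde X\to\Cc^1(\Obar)^d$ be continuous at $0$ with $S(0)=0$, and let
$U\supset\Obar$ be any open set. Then there is $\eta_2>0$ such that \textbf{A1}
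holds with this $U$ for every $\eta_1\in(0,1)$. Moreover, $F$ can be taken to be
a $\Cc^1$-diffeomorphism of $\R^d$ that is the identity outside $U$.
\end{theorem}

\begin{proof}
With $C$ from Lemma~\ref{lem:ext}, choose $\eta_2>0$ such that
$\|S(c)\|_\Omega\le1/(4C)$ whenever $\|c\|_{\tilde X}\le\eta_2$. For such $c$ let
$v$ be the extension of $S(c)$ and $F:=\id+v$. Then $|Dv|\le\frac12$ on $\R^d$.
For each $y\in\R^d$ the contraction $x\mapsto y-v(x)$ has exactly one fixed
point, so $F$ is a bijection of $\R^d$. Since $DF=I+Dv$ is invertible, $F^{-1}$
is $\Cc^1$ by the inverse function theorem. Finally, the bijection $F$ fixes
every point outside $U$, and thus $F(U)=U$.
\end{proof}

\begin{remark}\label{rem:zero}
The statement of \cite[Lem.~2.2]{HSU} only calls $S$ continuous, but its proof
starts from $\|S(c)\|_\Omega\le C_S\|c\|_{\tilde X}$, and all operators
considered in \cite{HSU} are linear. Some condition on $S(0)$ is necessary. On
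the annulus $1<|\zeta|<2$ in $\mathbb C=\R^2$, the constant operator
$S(c)(\zeta)=\zeta^2-\zeta$ gives a transformation with determinant
$4|\zeta|^2>\eta_1$ that is not injective.
\end{remark}

\section{Example: normal displacements}\label{sec:normal}

We now turn to the operator of \cite[Sec.~2.2]{HSU}. Let $d\in\{2,3\}$, let
$\Omega$ be a bounded $\Cc^\infty$-domain with outer unit normal $n$, and let
the design boundary $\Gd\ne\Gamma$ be a union of connected components of
$\Gamma$. Let $\Next\in\Cc^1(\Obar)^d$ agree with $n$ on $\Gd$. For
$c\in X=\tilde X=L^2(\Gd)$ we set $S(c):=z\Next$, where
\begin{equation}\label{eq:pde}
\begin{aligned}
-\Delta_{\Gd}b+b&=c &&\text{on }\Gd, &\qquad -\Delta z&=0 &&\text{in }\Omega,\\
\nabla z\cdot n&=b &&\text{on }\Gd, & z&=0 &&\text{on }\Gamma\setminus\Gd .
\end{aligned}
\end{equation}
To see that $S$ is well defined we quote, as \cite{HSU} does, two textbook facts
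on elliptic regularity. The first equation is uniquely solvable, and
$c\mapsto b$ is bounded from $L^2(\Gd)$ to $H^2(\Gd)$ \cite[Ch.~5]{Taylor}. The
problem for $z$, whose two boundary conditions are posed on different components
of $\Gamma$, is uniquely solvable, and $b\mapsto z$ is bounded from
$H^{3/2}(\Gd)$ to $H^3(\Omega)$ \cite[Ch.~2]{LM}. Since
$H^3(\Omega)\hookrightarrow\Cc^1(\Obar)$ for $d\le3$, the map $c\mapsto z$ is
linear and bounded from $L^2(\Gd)$ to $\Cc^1(\Obar)$. We obtain
\cite[Lem.~2.6]{HSU} as follows.

\begin{corollary}\label{cor:normal}
For this operator $S$ there is $\eta_2>0$ such that \textbf{A1} and \textbf{A2}
hold.
\end{corollary}

\begin{proof}
Since $\Gamma$ is smooth and compact, there is $K>0$ with
\begin{equation}\label{eq:K}
|n(x)\cdot(x-y)|\le K|x-y|^2\qquad\text{for all }x,y\in\Gamma .
\end{equation}
Indeed, this is Taylor's formula in a graph chart for nearby points, and it is
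trivial when $|x-y|$ is bounded below. Take $\eta_2$ from
Theorem~\ref{thm:main}, which gives \textbf{A1}, and decrease it so that
$|z|\le1/(4K)$ on $\Obar$ for all admissible controls.

Suppose that $c_1,c_2\in\Dad$ produce the same shape. Let $b_i,z_i$ solve
\eqref{eq:pde} and let $F_i$ be the associated diffeomorphisms of $\R^d$. Taking
boundaries in $F_1(\Omega)=F_2(\Omega)$ gives $F_1(\Gamma)=F_2(\Gamma)$, and
$F_i=\id+z_in$ on all of $\Gamma$. So for each $x\in\Gamma$ there is
$y\in\Gamma$ with $x-y=z_2(y)n(y)-z_1(x)n(x)$. Multiplying by $x-y$ and using
\eqref{eq:K}, we find
\[
|x-y|^2\le K\bigl(|z_1(x)|+|z_2(y)|\bigr)|x-y|^2\le\tfrac12|x-y|^2 .
\]
Thus $y=x$ and $z_1(x)=z_2(x)$. The harmonic functions $z_1,z_2$ agree on
$\Gamma$, hence on $\Obar$ by the maximum principle. Now \eqref{eq:pde} gives
$b_1=b_2$ and then $c_1=c_2$ a.e. The converse implication in \textbf{A2} is
obvious.
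\end{proof}

\begin{remark}
The argument based on \eqref{eq:K} is the usual uniqueness of normal
coordinates near $\Gamma$. It supplies the passage from equal shapes to equal
boundary values, which is asserted without proof in \cite{HSU}.
\end{remark}

\section{Conclusion and Outlook}

We have proved the admissibility result of \cite{HSU} with a mollifier, a finite
partition of unity, a geometric series, the contraction principle and the
inverse function theorem. The proof works in every dimension and for every
prescribed neighborhood $U$. It uses the single smallness condition
$\|S(c)\|_\Omega\le1/(4C)$ and makes no use of the determinant constraint. In
contrast to the operators of Whitney and Stein, our extension need not be linear
in $w$, because the parameters $t_k$ depend on $w$. This is irrelevant for
\textbf{A1}. Property \textbf{A2} for the vector-valued strategies S2 and S3 is
left open in \cite{HSU} and is not addressed here.

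\begin{thebibliography}{99}

\bibitem{Adams} R.~A. Adams, \emph{Sobolev Spaces}, Academic Press, New York,
1975.

\bibitem{Allaire} G.~Allaire, \emph{Conception optimale de structures},
Springer, Berlin, 2007.

\bibitem{AFK} D.~Azagra, R.~Fry, and L.~Keener, \emph{Smooth extensions of
functions on separable Banach spaces}, arXiv:0906.2989, 2009.

\bibitem{BB} A.~Brudnyi and Y.~Brudnyi, \emph{Methods of Geometric Analysis in
Extension and Trace Problems}, Vol.~1, Birkh\"auser, Basel, 2012.

\bibitem{BDS} E.~Bru\`e, S.~Di~Marino, and F.~Stra, \emph{Linear Lipschitz and
$C^1$ extension operators through random projection}, arXiv:1801.07533, 2018.

\bibitem{FLW} L.~Frerick, L.~Loosveldt, and J.~Wengenroth, \emph{Continuously
differentiable functions on compact sets}, arXiv:2003.09681, 2020.

\bibitem{HSU} J.~Haubner, M.~Siebenborn, and M.~Ulbrich, \emph{A continuous
perspective on modeling of shape optimal design problems}, arXiv:2004.06942,
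2020. Published as \emph{A continuous perspective on shape optimization via
domain transformations}, SIAM J. Sci. Comput., 43 (2021), pp.~A1997--A2018.
Our numbering refers to the arXiv version.

\bibitem{HU} J.~Haubner and M.~Ulbrich, \emph{Numerical methods for shape
optimal design of fluid-structure interaction problems}, arXiv:2406.13379, 2024.

\bibitem{JS} M.~Jim\'enez-Sevilla and L.~S\'anchez-Gonz\'alez, \emph{On smooth
extensions of vector-valued functions defined on closed subsets of Banach
spaces}, arXiv:1112.5888, 2011.

\bibitem{LM} J.-L. Lions and E.~Magenes, \emph{Non-Homogeneous Boundary Value
Problems and Applications}, Vol.~I, Springer, Berlin, 1972.

\bibitem{MS} F.~Murat and J.~Simon, \emph{Sur le contr\^ole par un domaine
g\'eom\'etrique}, report, Laboratoire d'Analyse Num\'erique, Universit\'e
Paris~VI, 1976.

\bibitem{Stein} E.~M. Stein, \emph{Singular Integrals and Differentiability
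Properties of Functions}, Princeton University Press, Princeton, 1970.

\bibitem{Taylor} M.~E. Taylor, \emph{Partial Differential Equations I: Basic
Theory}, 2nd ed., Springer, New York, 2011.

\bibitem{Wh1} H.~Whitney, \emph{Analytic extensions of differentiable functions
defined in closed sets}, Trans. Amer. Math. Soc., 36 (1934), pp.~63--89.

\bibitem{Wh2} H.~Whitney, \emph{Functions differentiable on the boundaries of
regions}, Ann. of Math., 35 (1934), pp.~482--485.

\end{thebibliography}

\end{document}
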